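\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{assumption}[defi]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[defi]{Remark}
\newcommand{\argmin}{\mathop{\rm arg\,min}\limits}
\newcommand{\us}{\underline{s}}
\begin{document}
\title{A short proof of the $l_q$ consistency of the Dantzig selector for diffusion processes with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujimori and Nishiyama proved $l_q$ error bounds, $q\in[1,\infty]$, for the Dantzig selector of a diffusion coefficient whose logarithm is linear in many covariates.
We give a short, self-contained proof of their theorems.
It\^o's formula and an exponential martingale control the gradient and the Hessian in a single estimate, and the rest is deterministic.
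The argument needs weaker assumptions and removes the Hessian error from all the bounds.
\end{abstract}

\section{Introduction}
This paper aims to simplify the consistency theory of a sparse estimator for the model
\begin{equation}\label{model}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t\exp(\theta^TZ_s)\,dW_s .
\end{equation}
Here $W$ is a Brownian motion, the drift $b$ is unknown, and $Z$ is a bounded covariate process of dimension $p_n$.
The data are the values of $X$ and $Z$ at the times $k/n$, $k=0,\ldots,n$.
The dimension may be far larger than $n$, but the true parameter $\theta_0$ has few non-zero coordinates.

The Dantzig selector was introduced for linear regression by Cand\`es and Tao (2007).
Fujimori and Nishiyama (2017), cited below as FN with the numbering of the arXiv version, adapted it to (\ref{model}) and proved its $l_q$ consistency.
Their proof has seven lemmas.
It splits the gradient of the log-quasi-likelihood into four terms, treats the last by truncation, Freedman's inequality and an Orlicz norm maximal inequality, and then repeats the argument for the Hessian.
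General error bounds for Dantzig selectors were later given by Fujimori and Tsukuda (2024, Theorem 2.2) and Nishiyama (2026b, Theorem 3.3).
These take a gradient bound and a curvature bound as hypotheses, which are then checked for other models.
For (\ref{model}), checking those two bounds is the main part of the problem.

We obtain both from one estimate.
The entries of the gradient and of the centered Hessian are weighted sums of the same $n$ scalar residuals, and It\^o's formula writes each residual exactly as $\int u\,ds+\int v\,dW$.
The resulting martingales are continuous, so their stochastic exponentials have mean at most one with no truncation or tail condition.
Their quadratic variations are all dominated by a multiple of $\int v^2ds$, and we need only the mean of this one variable.
In particular, the increments of $X$ are never approximated by Gaussian variables, and no concentration or maximal inequality is quoted.

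The individual devices are known.
The It\^o expansion of squared increments is standard in high-frequency statistics (Jacod and Protter (2012)); Koike (2019) uses It\^o's formula together with the Burkholder--Davis--Gundy and Bernstein inequalities in high dimensions.
Bounding a maximum by the logarithm of a sum of exponentials is classical (Boucheron {\it et al}.\ (2013, Section 2.5)), and Nishiyama (2022, Lemma A1.1.1) applies it to martingales.
Our deterministic step follows FN.
It combines the cone argument of Cand\`es and Tao (2007) with a comparison of Hessians of the kind used by Huang {\it et al}.\ (2013).

Section 2 fixes the assumptions and the estimator, Section 3 states the theorems, and Section 4 proves them.
We write $\|\cdot\|_q$ for the $l_q$ norm of a vector, $h_T$ for the restriction of a vector $h$ to an index set $T$, and $\|A\|_\infty$ for the largest absolute value of an entry of a matrix $A$.

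\section{Preliminaries}
We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ carrying an $\{\mathcal F_t\}$-Brownian motion $W$.
The processes $Z=(Z^1,\ldots,Z^{p_n})^T$ and $X$ are continuous and adapted, and satisfy (\ref{model}) with $\theta=\theta_0$.
Let $T_0:=\{i:\theta_0^i\neq0\}$.
As in FN, the sparsity and the size of $\theta_0$ stay fixed: $|T_0|=S\geq1$ and $\|\theta_0\|_1\leq R$, where $S$ and $R$ do not depend on $n$.
Put
\[
\Delta_n:=1/n,\qquad t_k:=k/n,\qquad z_k:=Z_{t_{k-1}} .
\]

\begin{assumption}\label{regularity}
For some constant $C\geq1$, the following hold for all $n$, all $1\leq k\leq n$ and all $s\in[t_{k-1},t_k]$.
\begin{description}
\item[$(i)$] $|Z_s^i|\leq C$ for every $i$.
\item[$(ii)$] $E[b(X_s)^2]\leq C$.
\item[$(iii)$] $E[|X_s-X_{t_{k-1}}|^2]\leq C\Delta_n$, and $E[|Z^i_s-Z^i_{t_{k-1}}|^2]\leq C\Delta_n$ for $i\in T_0$.
\end{description}
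\end{assumption}
This is implied by Assumption 2.1 of FN.
That assumption contains $(i)$, as well as increment bounds of every order, which give $(iii)$.
It also requires that $b$ be Lipschitz and that $X$ have bounded moments, which gives $(ii)$.

The normalized gradient of the Gaussian log-quasi-likelihood with the drift left out, and minus its derivative, are
\begin{align*}
\psi_n(\theta)&:=\sum_{k=1}^n z_k\left\{e^{-2\theta^Tz_k}|X_{t_k}-X_{t_{k-1}}|^2-\Delta_n\right\},\\
V_n(\theta)&:=2\sum_{k=1}^n z_kz_k^T\,e^{-2\theta^Tz_k}|X_{t_k}-X_{t_{k-1}}|^2 .
\end{align*}
These are $\psi_n(0;\theta)$ and $V_n(0;\theta)$ in the notation of FN.
Given $\gamma_n>0$, the Dantzig selector is any measurable choice of
\[
\hat\theta_n\in\argmin_{\theta\in\mathcal C_n}\|\theta\|_1,\qquad
\mathcal C_n:=\{\theta\in\mathbb R^{p_n}:\|\psi_n(\theta)\|_\infty\leq\gamma_n\}.
\]
Since $\mathcal C_n$ is closed, the minimum is attained unless $\mathcal C_n$ is empty, in which case we put $\hat\theta_n:=0$.
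Let
\[
J_n:=2\Delta_n\sum_{k=1}^n z_kz_k^T,\qquad \epsilon_n:=\|V_n(\theta_0)-J_n\|_\infty .
\]
The error bounds involve the following factors; see Bickel {\it et al}.\ (2009) and Huang {\it et al}.\ (2013).

\begin{defi}\label{factors}
Let $C_{T_0}:=\{h\in\mathbb R^{p_n}:\|h_{T_0^c}\|_1\leq\|h_{T_0}\|_1\}$, and take all infima over $0\neq h\in C_{T_0}$.
The compatibility factor and the restricted eigenvalue are
\[
\kappa:=\inf\frac{(S\,h^TJ_nh)^{1/2}}{\|h_{T_0}\|_1},\qquad
RE:=\inf\frac{(h^TJ_nh)^{1/2}}{\|h\|_2},
\]
and the weak cone invertibility factors are
\[
F_q:=\inf\frac{S^{1/q}\,h^TJ_nh}{\|h_{T_0}\|_1\|h\|_q}\quad(1\leq q<\infty),\qquad
F_\infty:=\inf\frac{(h^TJ_nh)^{1/2}}{\|h\|_\infty}.
\]
\end{defi}
For $q<\infty$, Definition 2.2 of FN prints $(h^TJ_nh)^{1/2}$ in the numerator of $F_q$.
Scaling $h$ would then give $F_q=0$, and the corresponding bound would be vacuous.
The form above is the one used in their proof and stated in Fujimori (2017, Definition 4.4).

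The factors are random and depend on $n$.
We keep the condition that FN impose on them.
\begin{assumption}\label{matrix}
$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(\kappa\leq\delta)=0$.
\end{assumption}
Every $h\in C_{T_0}$ satisfies
\begin{equation}\label{cone}
\|h\|_q\leq\|h\|_1\leq2\|h_{T_0}\|_1,\qquad q\in[1,\infty].
\end{equation}
Hence $F_\infty\geq RE\geq\kappa/(2\sqrt S)$, and $F_q\geq S^{1/q-1}\kappa^2/2$ for $q<\infty$.
So all the factors are positive when $\kappa$ is.

\section{The $l_q$ consistency of the estimator}
From now on we suppose that
\begin{equation}\label{gamma}
\gamma_n\to0,\qquad \frac1{\gamma_n}\sqrt{\frac{\log(1+p_n)}{n}}\to0 .
\end{equation}
FN take $\gamma_n=K_0\Delta_n^{1/2-\alpha}$ and $\log(1+p_n)=O(n^\zeta)$, with $K_0>0$ and $0<\zeta<2\alpha<1$.
This satisfies (\ref{gamma}), the second quantity being $O(n^{\zeta/2-\alpha})$.
The next two statements therefore contain their Theorems 3.1 and 3.2.

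\begin{thm}\label{re}
Let (\ref{gamma}) and Assumptions \ref{regularity} and \ref{matrix} hold.
There are constants $K_2,K_3>0$ such that
\begin{align*}
(i)\quad&\lim_{n\to\infty}P\left(\|\hat\theta_n-\theta_0\|_2^2\geq\frac{K_2\gamma_n+K_3\epsilon_n}{RE^2}\right)=0,\\
(ii)\quad&\lim_{n\to\infty}P\left(\|\hat\theta_n-\theta_0\|_\infty^2\geq\frac{K_2\gamma_n+K_3\epsilon_n}{F_\infty^2}\right)=0 .
\end{align*}
Both remain true with $\epsilon_n$ replaced by $0$.
\end{thm}

\begin{thm}\label{comp}
In the setting of Theorem \ref{re}, there is a constant $K_4>0$ such that
\begin{align*}
(i)\quad&\lim_{n\to\infty}P\left(\|\hat\theta_n-\theta_0\|_1\geq\frac{4K_4S\gamma_n}{\kappa^2-4S\epsilon_n}\right)=0,\\
(ii)\quad&\lim_{n\to\infty}P\left(\|\hat\theta_n-\theta_0\|_q\geq
\frac{2S^{1/q}\epsilon_n}{F_q}\cdot\frac{2K_4S\gamma_n}{\kappa^2-2S\epsilon_n}+\frac{2K_4S^{1/q}\gamma_n}{F_q}\right)=0
\end{align*}
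for every $q\in(1,\infty)$.
Both remain true with $\epsilon_n$ replaced by $0$.
Moreover, $\|\hat\theta_n-\theta_0\|_q=O_p(\gamma_n)$, and hence $\|\hat\theta_n-\theta_0\|_q\to^p0$, for every $q\in[1,\infty]$.
\end{thm}

\section{Proofs}
\subsection{A joint inequality for the gradient and the Hessian}
Besides It\^o's formula we use one fact from stochastic calculus.
If $H$ is predictable and $\int_0^1H_s^2ds<\infty$ almost surely, then
\begin{equation}\label{super}
E\left[\exp\left(\int_0^1H_s\,dW_s-\frac12\int_0^1H_s^2\,ds\right)\right]\leq1 .
\end{equation}
Indeed, the exponential is the terminal value of a positive local martingale starting at $1$, so Fatou's lemma applies.

\begin{lem}\label{joint}
Under Assumption \ref{regularity}, the variable $M_n:=\max\{\|\psi_n(\theta_0)\|_\infty,\epsilon_n\}$ satisfies
\[
E[M_n]\leq L\sqrt{\frac{\log(1+p_n)}{n}}
\]
for all $n$, where $L$ depends only on $C$ and $R$.
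\end{lem}
\begin{proof}
Put $\sigma_s:=\exp(\theta_0^TZ_s)$ and $r_k:=\sigma_{t_{k-1}}^{-2}|X_{t_k}-X_{t_{k-1}}|^2-\Delta_n$.
Then $\psi_n(\theta_0)=\sum_kz_kr_k$ and $V_n(\theta_0)-J_n=\sum_k2z_kz_k^Tr_k$, so
\[
M_n=\max_{a\in\mathcal A}\sum_{k=1}^na_{t_{k-1}}r_k ,
\]
where $\mathcal A$ is the list of the $m:=2p_n(1+p_n)$ processes $\pm Z^i$ and $\pm2Z^iZ^j$.
All of them are adapted and bounded by $B:=2C^2$.

Write $\us:=t_{k-1}$ for $s\in(t_{k-1},t_k]$.
It\^o's formula for $(X_s-X_{t_{k-1}})^2$ gives $r_k=\int_{t_{k-1}}^{t_k}(u_s\,ds+v_s\,dW_s)$ with
\[
u_s:=\frac{2(X_s-X_{\us})b(X_s)+\sigma_s^2-\sigma_{\us}^2}{\sigma_{\us}^2},\qquad
v_s:=\frac{2(X_s-X_{\us})\sigma_s}{\sigma_{\us}^2}.
\]
We have $e^{-CR}\leq\sigma_s\leq e^{CR}$ and
$|\sigma_s^2-\sigma_{\us}^2|\leq2e^{2CR}\sum_{i\in T_0}|\theta_0^i|\,|Z_s^i-Z_{\us}^i|$.
So Assumption \ref{regularity} and the Cauchy--Schwarz inequality give a constant $c=c(C,R)$ with
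\[
E[|u_s|]\leq c/\sqrt n,\qquad E[v_s^2]\leq c/n .
\]

Fix $\lambda>0$, and let $\mathcal E_a$ be the exponential in (\ref{super}) for $H_s=\lambda a_{\us}v_s$.
For every $a\in\mathcal A$,
\begin{align*}
\sum_{k=1}^na_{t_{k-1}}r_k
&=\int_0^1\Big(a_{\us}u_s+\frac\lambda2a_{\us}^2v_s^2\Big)ds+\frac1\lambda\log\mathcal E_a\\
&\leq\int_0^1\Big(B|u_s|+\frac\lambda2B^2v_s^2\Big)ds+\frac1\lambda\log\sum_{a'\in\mathcal A}\mathcal E_{a'} .
\end{align*}
The last line does not depend on $a$, so it bounds $M_n$.
By Jensen's inequality and (\ref{super}),
\[
E[M_n]\leq\frac{Bc}{\sqrt n}+\frac{\lambda B^2c}{2n}+\frac{\log m}{\lambda}.
\]
Take $\lambda=\sqrt{n\log m}$ and use $1\leq\log m\leq3\log(1+p_n)$.
\end{proof}

\subsection{A deterministic inequality for the estimation error}
\begin{lem}\label{basic}
Let Assumption \ref{regularity} $(i)$ hold, and put $K:=2e^{4CR}+2R$.
On the event $\{M_n\leq\gamma_n\}$, the error $h:=\hat\theta_n-\theta_0$ satisfies
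\[
h\in C_{T_0},\qquad \|h\|_1\leq2R,\qquad h^TJ_nh\leq K\gamma_n\|h\|_1 .
\]
\end{lem}
\begin{proof}
On this event $\theta_0\in\mathcal C_n$, so
\[
\|\theta_0\|_1\geq\|\hat\theta_n\|_1\geq\|\theta_0\|_1-\|h_{T_0}\|_1+\|h_{T_0^c}\|_1 .
\]
This gives the first two claims.
Both $\theta_0$ and $\hat\theta_n$ lie in $\mathcal C_n$, so the mean value theorem for $t\mapsto h^T\psi_n(\theta_0+th)$ gives a $t\in(0,1)$ with
\[
h^TV_n(\theta_0+th)h=h^T\{\psi_n(\theta_0)-\psi_n(\hat\theta_n)\}\leq2\gamma_n\|h\|_1 .
\]
The left-hand side is a sum of $n$ nonnegative terms.
Replacing $\theta_0+th$ by $\theta_0$ multiplies the $k$th term by $e^{2th^Tz_k}\leq e^{2C\|h\|_1}$.
Since $\epsilon_n\leq\gamma_n$, it follows that
\begin{equation}\label{chain}
h^TJ_nh\leq h^TV_n(\theta_0)h+\epsilon_n\|h\|_1^2
\leq\big(2e^{2C\|h\|_1}+\|h\|_1\big)\gamma_n\|h\|_1 ,
\end{equation}
and the factor in parentheses is at most $K$.
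\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorems \ref{re} and \ref{comp}]
Let $G_n:=\{M_n\leq\gamma_n\}\cap\{\kappa^2>4S\gamma_n\}$.
The first event has probability tending to one by Lemma \ref{joint}, Markov's inequality and (\ref{gamma}).
So does the second, by Assumption \ref{matrix} and $\gamma_n\to0$.
Thus $P(G_n)\to1$.

On $G_n$ all the factors are positive, and Lemma \ref{basic} applies to $h=\hat\theta_n-\theta_0$.
If $h\neq0$, insert it in the four infima of Definition \ref{factors} and use (\ref{cone}):
\begin{align*}
\max\big\{RE^2\|h\|_2^2,\ F_\infty^2\|h\|_\infty^2\big\}&\leq h^TJ_nh\leq2RK\gamma_n,\\
\kappa^2\|h\|_1&\leq\frac{S\,h^TJ_nh\,\|h\|_1}{\|h_{T_0}\|_1^2}\leq4KS\gamma_n,\\
F_q\|h\|_q&\leq\frac{S^{1/q}\,h^TJ_nh}{\|h_{T_0}\|_1}\leq2KS^{1/q}\gamma_n\qquad(q<\infty).
\end{align*}
The resulting bounds are trivial if $h=0$.
For any $K_2>2RK$ and $K_4>K$, this proves the four limits with $\epsilon_n$ replaced by $0$.
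On $G_n$ we have $0\leq4S\epsilon_n<\kappa^2$, so restoring $\epsilon_n$, with any $K_3>0$, can only increase the four thresholds.
This proves the limits as displayed.

Finally, on $G_n$ we have $\|h\|_q\leq\|h\|_1\leq4KS\gamma_n/\kappa^2$ for all $q\in[1,\infty]$.
Assumption \ref{matrix} now gives $\|h\|_q=O_p(\gamma_n)$.
\end{proof}

We end with two remarks, neither of which is needed above.

\begin{rem}
Nothing is lost in the constants.
Since $\|h\|_1\to^p0$, the factor in parentheses in (\ref{chain}) tends to $2$ in probability, so the last proof can be repeated with any $K>2$.
The theorems therefore hold for all $K_2>4R$, $K_3\geq0$ and $K_4>2$.
With $R=\|\theta_0\|_1$, this includes the values produced by the proof in FN.
\end{rem}

\begin{rem}
Nishiyama (2020, 2026a) suggests improving results on Dantzig selectors for stochastic processes by maximal inequalities that have no factor depending on the dimension.
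As stated (Corollary 8 and Lemma 1.7 there, respectively), these cannot replace Lemma \ref{joint}.
For independent symmetric signs $e_1,e_2$ and the two martingales with increments $(e_1/2,\pm e_2/2)$, they would give $1\leq1/2$ and $\log2\leq1/2$.
\end{rem}

\end{document}
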